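# A Short Convergence Proof for the Stochastic Primal-Dual Method on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Badiei Khuzani and Li on the stochastic primal-dual method over manifolds with bounded non-positive curvature. The geometric part reduces to integrating a monomial, and the optimization part to telescoping one potential. No comparison theorem is used. The resulting bound has no third moments and needs no upper bound on the curvature. The inequality printed in the original paper requires three corrections, each of which we show to be necessary by an example. We prove a strengthening of the corrected inequality, and we recover the printed one once the sum of the step sizes passes an explicit threshold. The same argument covers asymptotically elliptic manifolds.

## 1. Introduction

Many estimation problems have a parameter that lies on a Riemannian manifold $\mathcal M$, an objective known only through samples, and side conditions given by inequalities:

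$$
\min_{x\in\mathcal M} f(x)\doteq\mathbb E_P[F(x;\xi)]\qquad\text{subject to}\quad h_k(x)\le0,\quad k=1,\dots,m. \tag{1}
$$

Badiei Khuzani and Li [1] treat (1) by geodesic descent in $x$ and projected ascent in the multipliers of a regularized Lagrangian. Their main result [1, Thm. 7] bounds the expected objective gap in terms of a lower bound on the sectional curvature.

Their proof combines a Taylor expansion, a Hessian comparison theorem, an integration by parts, separate primal and dual regret bounds, and a sum-of-products estimate for the multipliers. We show that the variation formulas for the energy of a curve, together with a one-step estimate, are enough.

### 1.1. Contributions

The whole proof is in Section 5.1. It rests on two observations.

First, it pays to weaken the curvature hypothesis. On the ball of radius $R$ about a solution $x_*$, the bound $K\ge-|\kappa|$ implies

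$$
K\ge-\frac{p(p-1)}{d^2(\cdot,x_*)},\qquad p=1+R\sqrt{|\kappa|}.
$$

This weaker condition is scale invariant. Testing the second variation on $s^p$ times a parallel field therefore leaves only a multiple of $s^{2p-2}$ to integrate. Truncating the distance at $R$ removes any need to control the geodesic between two iterates. The hyperbolic and asymptotically elliptic cases, which have separate geometric proofs in [1], become one case.

Second, the saddle-point gap is not needed. In the increment of $d^2(x_t,x_*)+\|\lambda_t\|^2$, the two terms involving $\langle\lambda_t,h(x_t)\rangle$ cancel. The multipliers stay bounded because each update is a clipped convex combination.

The printed form of [1, Thm. 7] is false in general. Section 3.3 compares our statement with it term by term, and Section 4 justifies each difference. The examples there play no part in the proof.

### 1.2. Previous Works

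The earlier work that bears on our argument falls into three groups.

- *Distance inequalities.* Cordero-Erausquin, McCann and Schmuckenschläger [4, Lemma 3.12] bound the Hessian of the squared distance, and their bound is quoted in [2] and [1]. Integrating such a bound gives a law of cosines [9, Thm. 5.3.21]. Zhang and Sra [15] obtain a law of cosines from Toponogov's theorem and a differential inequality in hyperbolic trigonometry. Our Lemma 4 is a variant of these results. Its closest ancestor is the second-variation argument of [4], in which we replace the hyperbolic test field by a power and truncate the distance. Upper supports go back to Calabi [3]. A Hessian bound under quadratic curvature decay appears in Villani [11] and is reproduced in [1], with a proof by a Riccati inequality.

- *Primal-dual methods.* The regularized Lagrangian and its regret analysis appear in Mahdavi, Jin and Yang [10]. Jordan, Lin and Vlatakis-Gkaragkounis [8] analyze stochastic Riemannian descent-ascent using the inequality of [15]. The cancellation we use is the Euclidean drift-plus-penalty idea; see Yu, Neely and Wei [13]. Giving the last iterate a free weight is a known device for subgradient methods [14, eq. (1.2)].

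- *Lower bounds.* Criscitiello and Boumal [6] showed that curvature must enter the rate of subgradient descent multiplicatively. Wu et al. [12] and Criscitiello [5] extended this to all deterministic first-order methods. Our Example 2 borrows from [6] the idea of deflecting the gradient by functions that vanish on half-spaces.

The shortest route to the theorem that we can assemble from these works has three parts: a comparison theorem and the law of cosines derived from it, the saddle-point analysis of [8] or [10], and a multiplier bound. We replace the first by Lemma 4, which is proved in full, and the other two by a few lines of algebra.

Section 2 lists the geometric facts we use, and Section 3 states the results. Section 4 contains the examples, Section 5 the proofs, and Section 6 some closing comments.

## 2. Preliminaries

### 2.1. Riemannian manifold

Throughout, $\mathcal M$ is a smooth, complete, connected Riemannian manifold with distance $d$ and sectional curvature $K$. By the Hopf–Rinow theorem, geodesics extend for all time and any two points are joined by a minimizing one. We call $u\in T_x\mathcal M$ a *logarithm* of $y$ at $x$ if $\exp_x u=y$ and $\|u\|=d(x,y)$. It need not be unique.

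A function is *geodesically convex* if it is convex along every geodesic. For such a differentiable $f$, and any logarithm $u$ of $y$ at $x$,

$$
\langle\operatorname{grad}f(x),u\rangle\le f(y)-f(x). \tag{2}
$$

### 2.2. Variations of a geodesic

Let $\gamma:[0,1]\to\mathcal M$ be a geodesic, and let $W$ be a $C^1$ vector field along $\gamma$ with $W(0)=0$. Define the energy

$$
E(\tau)\doteq\int_0^1\big\|\partial_s\exp_{\gamma(s)}(\tau W(s))\big\|^2\,ds .
$$

By Cauchy–Schwarz, $E(\tau)$ is at least the squared distance between the endpoints of the varied curve. The first and second variation formulas [7, Ch. 9] read

$$
E'(0)=2\langle\dot\gamma(1),W(1)\rangle,\qquad
E''(0)=2\int_0^1\Big(\|W'\|^2-K(W,\dot\gamma)\,\|W\wedge\dot\gamma\|^2\Big)ds. \tag{3}
$$

Here $W'$ is the covariant derivative and $\|W\wedge\dot\gamma\|^2=\|W\|^2\|\dot\gamma\|^2-\langle W,\dot\gamma\rangle^2$. The curvature term is zero where $W$ and $\dot\gamma$ are linearly dependent.

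In a parallel frame, the integrand of $E$ is a smooth function of $(s,\tau W,\tau W')$. Hence $E$ is smooth, and (3) passes from smooth fields to $C^1$ fields by approximation.

## 3. Problem Statement and Algorithm

### 3.1. Primal-Dual Algorithm

Let $f$, $F(\cdot;\xi)$ and $h=(h_1,\dots,h_m)$ be continuously differentiable, and let $x_*$ solve (1). Fix $\alpha>0$, a point $x_0$, and deterministic step sizes $0<\eta_t\le1/\alpha$. Starting from $\lambda_0=0$, the method of [1] draws $\xi_t\sim P$ and sets

$$
\begin{aligned}
x_{t+1}&=\exp_{x_t}\Big(-\eta_t\Big(\operatorname{grad}F(x_t;\xi_t)+\sum_{k}\lambda_{t,k}\operatorname{grad}h_k(x_t)\Big)\Big),\\
\lambda_{t+1}&=\big[(1-\alpha\eta_t)\lambda_t+\eta_th(x_t)\big]_+ ,
\end{aligned}\tag{4}
$$

where $[\cdot]_+$ is the coordinatewise positive part.

### 3.2. Assumptions

The following hypotheses are those of [1, Thm. 7], apart from the one on curvature.

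**Assumption 1.** Almost surely, $x_*,x_0,\dots,x_T$ lie in a fixed set $\mathcal U$ of diameter $R<\infty$. On $\mathcal U$ we have $\|\operatorname{grad}f\|\le M_f$, $\|\operatorname{grad}h_k\|\le M_h$ and $|h_k|\le G$ for every $k$.

**Assumption 2.** The functions $f,h_1,\dots,h_m$ are geodesically convex.

**Assumption 3.** The error $e_t\doteq\operatorname{grad}f(x_t)-\operatorname{grad}F(x_t;\xi_t)$ satisfies $\mathbb E[e_t\mid\mathfrak F_t]=0$, where $\mathfrak F_t=\sigma(\xi_0,\dots,\xi_{t-1})$.

**Notation.** We write $[T]=\{1,\dots,T\}$, $M=\max\{M_f,M_h\}$, and

$$
S_T=\sum_{t=0}^{T-1}\eta_t,\qquad \Delta_t=\mathbb E[f(x_t)]-f(x_*),\qquad\sigma_t^2=\mathbb E\|e_t\|^2 .
$$

We take each $\sigma_t$ to be finite, since otherwise the bounds below are trivial.

Let $H$ be the least constant such that $\|\sum_k\lambda_k\operatorname{grad}h_k\|\le H\|\lambda\|$ on $\mathcal U$ for all $\lambda\in\mathbb R^m_+$. Put

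$$
L\doteq M_f+\frac{\sqrt m\,GH}{\alpha},\qquad L_0\doteq M\Big(1+\frac{\sqrt m\,G}{\alpha}\Big).
$$

Since $H\le\sqrt m\,M_h$, we always have $L\le\sqrt m\,L_0$. If $H\le M$, for instance when $m=1$, then $L\le L_0$.

### 3.3. Convergence on Hyperbolic Manifolds

**Theorem 1.** *Let Assumptions 1–3 hold, and let $K\ge\kappa$ for some $\kappa\le0$. Set $p=1+R\sqrt{|\kappa|}$. Then*

$$
\min_{t\in[T]}\Delta_t\ \le\ \varepsilon_T\doteq\frac1{2S_T}\Big[R^2+\sum_{t=0}^{T-1}C_t\eta_t^2\Big],\qquad C_t\doteq mG^2+p\,(L^2+\sigma_t^2). \tag{5}
$$

For comparison, put $c=1+R\sqrt{2|\kappa|}$. The inequality printed in [1, Thm. 7], under the hypothesis $\kappa\le K\le0$, is

$$
\min_{t\in[T]}\Delta_t\le\frac{R^2}2+\frac12\sum_{t=0}^{T-1}\big(4mG^2+L_0^2+c\,\sigma_t^2\big)\eta_t^2+\frac{4\sqrt{|\kappa|}}{3\sqrt2}\sum_{t=0}^{T-1}\big(L_0^3+\mathbb E\|e_t\|^3\big)\eta_t^3. \tag{6}
$$

It needs three corrections.

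1. *The right side must be divided by $S_T$.* The last step of the proof in [1] produces this divisor, and [1, Cor. 8] relies on it.
2. *The factor $c$ must multiply $L_0^2$ as well as $\sigma_t^2$.* In that proof it multiplies the whole squared stochastic gradient, and it is lost from one term when the gradient is split.
3. *The constant $L_0$ must be replaced by $L$ when $H>M$.* The proof of [1, Lemma 13] uses $H\le M$, although the hypothesis bounds only the individual gradients.

Since $p\le c$, the bound (5) implies the corrected inequality term by term, and it does so without the cubic sum.

Moreover, (5) implies (6) *exactly as printed* whenever $S_T\ge mp$. Indeed, in that case $1/S_T\le p/S_T\le1$ and $pL^2/S_T\le L^2/m\le L_0^2$.

The same potential also controls the constraints.

**Corollary 2.** *Under the hypotheses of Theorem 1,*

$$
\mathbb E\,\Big\|\Big[\frac1{S_T}\sum_{t=0}^{T-1}\eta_th(x_t)\Big]_+\Big\|^2\le\Big(\alpha+\frac1{S_T}\Big)\big(2M_fR+8\varepsilon_T\big).
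$$

Take $\eta_t=1/\sqrt{t+1}$, $\alpha\le1$, and bounded $\sigma_t$. Then $\varepsilon_T=\mathcal O\big(\log T/(\alpha^2\sqrt T)\big)$. The squared violation is $\mathcal O(\alpha)$ both for fixed $\alpha$ and for $\alpha=T^{-(1-\beta)/6}$ with $0<\beta<1$. In the latter case $\varepsilon_T=\mathcal O(T^{-\beta/2})$. This recovers the rates of [1, Cor. 8] and extends them to noisy gradients.

### 3.4. Convergence on Elliptic and Asymptotically Elliptic Manifolds

**Theorem 3.** *Let Assumptions 1–3 hold, and let $K\ge-\kappa/d^2(\cdot,x_*)$ away from $x_*$, for some $\kappa\ge0$. Then (5) holds with $p=\frac12(1+\sqrt{1+4\kappa})$. With the same $p$,*

$$
\min_{0\le t<T}\Delta_t\le\frac1{2S_T}\Big[d^2(x_0,x_*)+\sum_{t=0}^{T-1}C_t\eta_t^2\Big]. \tag{7}
$$

The bound (7) corresponds to [1, Thm. 12], whose coefficient $\frac12(1+\sqrt{1+4\kappa^2})$ it lowers to $p/2$. Our statement includes the third correction. It also takes its hypotheses and its index range $0\le t<T$ from the proof in [1], not from the printed statement.

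For elliptic manifolds, where $K\ge\kappa>0$, the bounds of [1, Thms. 10 and 11] are immediate. The Bonnet–Myers theorem [7, Ch. 9] makes $\mathcal M$ compact. Along each complete geodesic, $f$ is then convex and bounded, hence constant. The left sides of both bounds therefore vanish.

A non-trivial statement remains available. Our proof of Theorem 3 uses Assumption 2 only through (2), for $f$ and the $h_k$, with $x\in\mathcal U$ and $y=x_*$. Under this weaker hypothesis, (5) and (7) hold with $p=1$ whenever $K\ge0$.

## 4. Examples

Each example shows that (6) fails without one of the corrections, even if the other two are made. All three have exact gradients and $C^2$ data.

**Example 1 (the divisor).** Take $\mathcal M=\mathbb R$, $\mathcal U=[-1,1]$, $f(x)=3x^2$, $h\equiv0$, $x_0=1$ and $T=1$. As $\eta_0\to0$, the left side of (6) tends to $3$ and the right side tends to $2$.

**Example 2 (the curvature factor).** Let $\mathcal M=\{(a,w):w>0\}$ carry the metric $(da^2+dw^2)/w^2$, so that $K=-1$. Take $m=1$, $h\equiv0$, $G=M_h=1$ and $\alpha=1/2$. With $\psi(z)=[z]_+^3/3$ and $r>0$, define

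$$
f(a,w)=\psi\Big(\frac{a-1}w\Big)+\psi\Big(\frac{-a-1}w\Big)+r\,\psi\Big(1-\frac{\log w}r\Big).
$$

Up to shifting and reversing the parameter, the unit-speed geodesics are $(a_0+\rho\tanh s,\ \rho/\cosh s)$ and $(a_0,e^s)$. Along them $-\log w$ is convex, and $z=(\pm a-1)/w$ satisfies $z''=z$. Hence $(\psi\circ z)''=\psi''(z)z'^2+z\psi'(z)\ge0$. Thus $f$ is geodesically convex, and it attains its minimum $0$ at $x_*=(0,e^r)$.

On $\mathcal U=[-2,2]\times[1,e^r]$ we have $w|\partial_af|\le1$ and $w|\partial_wf|\le2$. So we may take $M_f=\sqrt5$ for every $r$, while $r\le R\le r+4$.

At $x_\pm=(\pm2,1)$ the gradient is $(\pm1,-2)$. Its negative points along the geodesic $a^2+w^2=5$ toward $x_\mp$, which is at distance $\operatorname{arccosh}9$. Start at $x_+$ with the constant step $\eta=(\operatorname{arccosh}9)/\sqrt5<2$. The iterates then alternate between $x_+$ and $x_-$, so

$$
\Delta_t=(1+r)/3\qquad\text{for all }t.
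$$

As $T\to\infty$, the right side of (6) divided by $S_T$ tends to a limit independent of $r$. The normalized inequality therefore fails for large $r$ and $T$, and the linear dependence of $p$ on $R$ is of the right order. By continuity, the failure persists if $\mathcal U$ is slightly enlarged and the steps are perturbed to be strictly decreasing.

**Example 3 (the number of constraints).** Take $\mathcal M=\mathbb R$, $\mathcal U=[-1,1]$, $f(x)=x^2/2$, $x_0=1$ and $\alpha=1/4$. Impose $m=1024$ copies of the constraint $h_k(x)=x^{32}/32\le0$. Then $M=1$, $G=1/32$, $L_0=5$ and $4mG^2+L_0^2=29$.

All the multipliers share a value $\ell_t$. The choice $\eta_t=2/(1+m\ell_t)$ gives $x_{t+1}=-x_t$ and $\ell_{t+1}=\ell_t+\frac{\eta_t}{4}(\frac18-\ell_t)$. Hence $\ell_t$ increases to $1/8$ and $\eta_t$ decreases to $2/129$. The right side of (6) divided by $S_T$ tends to $29/129$, whereas $\Delta_t=1/2$ for all $t$.

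## 5. Proofs

### 5.1. Proof of Theorem 1 (Hyperbolic Manifolds)

Since $p\ge1$ and $p(p-1)\ge|\kappa|R^2$, the curvature satisfies

$$
K\ge-\frac{p(p-1)}{d^2(z,x_*)}\qquad\text{at every }z\text{ with }0<d(z,x_*)\le R. \tag{8}
$$

We use nothing else about it.

**Lemma 4.** *Suppose (8) holds with $p\ge1$. Let $x$ and $\exp_xv$ be within distance $R$ of $x_*$, and let $u$ be a logarithm of $x_*$ at $x$. Then*

$$
d^2(\exp_xv,x_*)\le d^2(x,x_*)-2\langle u,v\rangle+p\|v\|^2 .
$$

*Proof.* Put $y(\tau)=\exp_x(\tau v)$ and $\varphi(\tau)=\min\{d^2(y(\tau),x_*),R^2\}$. We claim that at each $\tau_0$ there is a smooth function touching $\varphi$ from above whose second derivative there is at most $2p\|v\|^2$.

If $\rho=d(y(\tau_0),x_*)$ exceeds $R$, take the constant $R^2$. Otherwise let $\gamma:[0,1]\to\mathcal M$ be a minimizing geodesic from $x_*$ to $y(\tau_0)$. Let $Z$ be the parallel field along $\gamma$ with $Z(1)=\dot y(\tau_0)$, and take $W(s)=s^pZ(s)$.

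The varied curve of Section 2.2 joins $x_*$ to $y(\tau_0+\tau)$. So $E(\tau)\ge\varphi(\tau_0+\tau)$, with equality at $\tau=0$. Since $d(\gamma(s),x_*)=s\rho$ and $\|W\wedge\dot\gamma\|\le s^p\rho\|v\|$, formulas (3) and (8) give

$$
E''(0)\le2\|v\|^2\int_0^1\big(p^2+p(p-1)\big)s^{2p-2}\,ds=2p\|v\|^2 .
$$

This proves the claim.

It follows that $\chi(\tau)=\varphi(\tau)-p\|v\|^2\tau^2$ is concave. Indeed, for $\delta>0$ and affine $\ell$, the continuous function $\chi-\delta\tau^2-\ell$ has no local minimum, because its upper support would have one too, with negative second derivative. So $\chi-\delta\tau^2$ lies above its chords, and we let $\delta\to0$.

At $\tau_0=0$, choose $\gamma$ with $\dot\gamma(1)=-u$. Concavity and (3) give

$$
\chi(1)-\chi(0)\le\chi'(0^+)\le E'(0)=-2\langle u,v\rangle .
$$

The truncation has no effect at $\tau=0$ and $\tau=1$, so this is the assertion. ∎

*The multipliers.* Each coordinate of $\lambda_{t+1}$ is the positive part of a convex combination of $\lambda_{t,k}$ and $h_k(x_t)/\alpha$. By induction, $0\le\lambda_{t,k}\le G/\alpha$. Hence the vector

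$$
g_t\doteq\operatorname{grad}f(x_t)+\sum_k\lambda_{t,k}\operatorname{grad}h_k(x_t)
$$

has norm at most $L$. Also $0\le\lambda_{t+1,k}\le|\lambda_{t,k}+\eta_th_k(x_t)|$, so

$$
\|\lambda_{t+1}\|^2\le\|\lambda_t\|^2+2\eta_t\langle\lambda_t,h(x_t)\rangle+mG^2\eta_t^2. \tag{9}
$$

*The primal step.* Write $d_t=d(x_t,x_*)$. Condition on $\mathfrak F_t$, which fixes $x_t$ and $\lambda_t$, and let $u$ be a logarithm of $x_*$ at $x_t$. By (2) and the feasibility of $x_*$,

$$
\langle g_t,u\rangle\le f(x_*)-f(x_t)-\langle\lambda_t,h(x_t)\rangle .
$$

Apply Lemma 4 with $v=-\eta_t(g_t-e_t)$. The terms linear in $e_t$ have mean zero, so

$$
\mathbb E[d_{t+1}^2\mid\mathfrak F_t]\le d_t^2-2\eta_t\big(f(x_t)-f(x_*)+\langle\lambda_t,h(x_t)\rangle\big)+p\,\eta_t^2\big(L^2+\mathbb E[\|e_t\|^2\mid\mathfrak F_t]\big). \tag{10}
$$

*Telescoping.* Let $V_t=\mathbb E[d_t^2+\|\lambda_t\|^2]$. Adding (9) and (10) cancels the constraint terms and leaves

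$$
2\eta_t\Delta_t\le V_t-V_{t+1}+C_t\eta_t^2. \tag{11}
$$

The minimum in (5) omits $x_0$, so we give the weight $\eta_0$ to $x_T$. By (2),

$$
2\eta_0\Delta_T\le2\eta_0L\,\mathbb E[d_T]\le V_T+L^2\eta_0^2 .
$$

Add this to (11) for $t=1,\dots,T-1$. Since $V_1\le R^2+mG^2\eta_0^2$ by (9), and $mG^2+L^2\le C_0$, we obtain

$$
2S_T\min_{t\in[T]}\Delta_t\le R^2+\sum_{t=0}^{T-1}C_t\eta_t^2 .
$$

This is (5). ∎

### 5.2. Proof of Corollary 2

Each coordinate of $h(x_t)-\alpha\lambda_t$ has absolute value at most $2G$. So in place of (9) we may use

$$
\|\lambda_{t+1}\|^2\le\|\lambda_t\|^2+2\eta_t\langle\lambda_t,h(x_t)\rangle-2\alpha\eta_t\|\lambda_t\|^2+4mG^2\eta_t^2 .
$$

Add (10), take expectations, and sum over $0\le t<T$. Inequality (2) at $x_*$ gives $\Delta_t\ge-M_fR$. Therefore

$$
Q\doteq\|\lambda_T\|^2+\alpha\sum_{t<T}\eta_t\|\lambda_t\|^2\qquad\text{satisfies}\qquad\mathbb E[Q]\le S_T(2M_fR+8\varepsilon_T).
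$$

Summing the dual update gives $\sum_{t<T}\eta_th(x_t)\le\lambda_T+\alpha\sum_{t<T}\eta_t\lambda_t$ in each coordinate. The right side is non-negative, and by Cauchy–Schwarz its squared norm is at most $(1+\alpha S_T)Q$. Take expectations and divide by $S_T^2$. ∎

### 5.3. Proof of Theorem 3 (Asymptotically Elliptic Manifolds)

Here $p(p-1)=\kappa$, so (8) holds and Section 5.1 applies unchanged. For (7), sum (11) over $0\le t<T$ and use $V_0=d^2(x_0,x_*)$ and $V_T\ge0$. ∎

## 6. Discussion and Final Remarks

Curvature enters the analysis only through the exponent $p$ in (8). In particular, the third moment of the gradient error in [1] comes from the method of proof. The variance suffices, as it does in Euclidean space.

The monomial test field loses little. Our factor $1+R\sqrt{|\kappa|}$ exceeds the sharp comparison constant $R\sqrt{|\kappa|}\coth(R\sqrt{|\kappa|})$ of [4, 15] by less than one, and it never exceeds the factor $c$ of [1].

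Like [1], we assume that the iterates stay in $\mathcal U$. If $\mathcal M$ is a Hadamard manifold and $\mathcal U$ is closed and convex, one can instead project each iterate onto $\mathcal U$. The unprojected point may then leave the ball of radius $R$, so that variant calls for the inequality of [15], whose constant depends only on the starting point of the step.
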